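# Sharp Tail Conditions for the Oracle Property of Adaptive Elastic Net Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** *The adaptive elastic net logistic regression (AEN-LR) is known to have the oracle property when the Fisher information is finite, a third-moment condition holds, and the initial estimator converges at a given rate. We determine how far these assumptions can be relaxed, for independent, identically distributed observations from a correctly specified model of fixed dimension. First, with finite information and standard tuning, the oracle property holds if and only if $r^2P\{\|X_A\|>r(1+|X^\top\beta_0|)\}\to0$ as $r\to\infty$, where $X_A$ collects the relevant covariates. If this condition fails, no data-driven weights or tuning parameters restore the property. Second, for every nondegenerate covariate law and penalty parameters $O(\sqrt n)$, maximum likelihood, the elastic net and AEN-LR have error $O_p(\sqrt{\log n/n})$. With five or more relevant covariates, a single fixed law forces this order with probability bounded away from zero. Thus the logistic maximum likelihood estimator need not be root-$n$ consistent. Third, for unstandardized irrelevant covariates the critical moment order is $2/(1+\gamma)$, where $\gamma$ is the exponent of the adaptive weights.*

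**Keywords:** Logistic regression, Adaptive elastic net, Oracle properties, Heavy tails, Lower bounds

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$, where $P(Y=1\mid X)=\sigma(X^\top\beta_0)$ and $\sigma(t)=1/(1+e^{-t})$. The maximum likelihood estimator (MLE) minimizes

$$l(\beta)=\sum_{i=1}^n\big[\phi(X_i^\top\beta)-Y_iX_i^\top\beta\big],\qquad \phi(t)=\log(1+e^t).\tag{1}$$

Penalties such as the LASSO [2] and the elastic net [3] make the fit sparse. Fan and Li [4] asked for the oracle property, which combines consistent selection with the normal limit of the true submodel. Zou [5] obtained it with adaptive weights. Zou and Zhang [6] and Ghosh [7] added a ridge term. Hua, Zhao and Lian [1] treated the logistic case under these assumptions:

- **(A1)** The Fisher information is finite and positive definite.
- **(A2)** $E[\sup_{\beta\in\Omega}|\sigma''(X^\top\beta)|\,\|X\|^3]<\infty$ for a neighbourhood $\Omega$ of $\beta_0$.
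- **(A3)** The initial estimator has error $O_p(1/a_n)$, for a sequence $a_n$ compatible with the tuning.

For the MLE, sufficient conditions for normality were given by Fahrmeir and Kaufmann [8] and by Hjort and Pollard [9]. The conditions of [9] need no third moment, but with finite information they require $\max_i\|X_i\|=O_p(\sqrt n)$. Later penalized and finite-sample results allow the dimension to grow, and work with bounded or light-tailed designs [10–13]. This leaves two questions.

a) All these conditions are only sufficient. Which covariate laws actually give the oracle property?

b) Large covariates can carry much information. Can they nevertheless make the estimator slower than $n^{-1/2}$, and which $a_n$ is valid in (A3) for every law?

The work closest to b) concerns the likelihood ratio. Logarithmic upper bounds follow from the method of Shtarkov [14]; see also [15]. Chardon, Pathak and Zhivotovskiy [16] show that the log-likelihood ratio can have logarithmic size when the design and the parameter are chosen afresh for each $n$. (We quote [16] from memory, and no proof relies on it.) Our construction uses the same kind of mechanism, namely a rare label among points in convex position. A large likelihood ratio alone does not give a large estimation error, since it may be reached by a very small change of $\beta$. We add points that force a large change, and we keep the law and the parameter fixed.

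Section 2 defines the estimator. Section 3.1 answers a) when the information is finite, Section 3.2 answers b), and Section 3.3 shows how far (A1) can be weakened for the irrelevant covariates. Section 4 concludes.

## 2. The Adaptive Elastic Net Logistic Regression

Throughout, $d$, $\beta_0\ne0$ and the law of $X$ are fixed. The law is *nondegenerate*: it is not carried by a proper linear subspace. The covariates are used as given, without rescaling. Let $A=\{j:\beta_{0j}\ne0\}=\{1,\dots,d_0\}$.

The initial estimator is the elastic net

$$\tilde\beta=\arg\min_\beta\big\{l(\beta)+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2\big\},\qquad\lambda_1,\lambda_2\ge0.\tag{2}$$

It is the MLE when $\lambda_1=\lambda_2=0$. For fixed $\gamma>0$ and $\lambda_1^*>0$, the AEN-LR estimator is

$$\hat\beta=\arg\min_\beta\Big\{l(\beta)+\lambda_1^*\sum_jw_j|\beta_j|+\lambda_2\|\beta\|^2\Big\},\qquad w_j=|\tilde\beta_j|^{-\gamma}.\tag{3}$$

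An infinite weight fixes its coefficient at zero. Tuning parameters are deterministic sequences unless stated otherwise. Almost surely the sample eventually spans $\mathbb R^d$, and then each criterion has at most one minimizer.

We write $T=X^\top\beta_0$, $v=\sigma'$, $v_i=v(T_i)$, $\xi_i=Y_i-\sigma(T_i)$, and

$$D(t,h)=\phi(t+h)-\phi(t)-\sigma(t)h\ge0.$$

This is the Kullback–Leibler divergence between the Bernoulli laws with log-odds $t$ and $t+h$. We use the standard bounds

$$v(t)\le e^{-|t|},\qquad e^{-|h|}\le v(t+h)/v(t)\le e^{|h|}.\tag{4}$$

"With high probability" means with probability tending to one.

## 3. The Properties of AEN-LR under Heavy Tails

We consider the following conditions.

**(B1)** $I_A=E[v(T)X_AX_A^\top]$ is finite.

**(B2)** $r^2P(W>r)\to0$ as $r\to\infty$, where $W=\|X_A\|/(1+|T|)$.

**(B3)** For some $\alpha\in(0,2]$, $E|\sqrt{v(T)}\,X_j|^\alpha<\infty$ for every coordinate $j\notin A$.

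By nondegeneracy, a finite information matrix is positive definite. So (A1) is equivalent to (B1) together with (B3) for $\alpha=2$.

**Definition 1** Under (B1), an estimator $\hat\beta$ has the *oracle property* if $P(\hat\beta_{A^c}=0)\to1$ and $\sqrt n(\hat\beta_A-\beta_{0A})\to_dN(0,I_A^{-1})$.

**Lemma 1 (local expansion)** Assume (B1). Call observation $i$ *far* if $\|X_{iA}\|>n^{1/4}$. For $u\in\mathbb R^A$, extended by zeros, put

$$Z_n=\frac1{\sqrt n}\sum_iX_{iA}\xi_i,\quad Q_n(u)=\tfrac12u^\top I_Au-u^\top Z_n,\quad G_n(u)=\sum_{i\text{ far}}D\Big(T_i,\frac{X_{iA}^\top u}{\sqrt n}\Big).$$

1. Conditionally on almost every covariate sequence, $Z_n\to_dN(0,I_A)$. Uniformly for bounded $u$,
$$l(\beta_0+u/\sqrt n)-l(\beta_0)=Q_n(u)+G_n(u)+o_p(1).\tag{5}$$
Under (A1) the same holds with all $d$ coordinates in place of $A$.
2. If (B2) also holds, then for each fixed $M>0$, with $\bar h_i=M\|X_{iA}\|/\sqrt n$,
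$$\sum_{i\text{ far}}v_i\bar h_i^2e^{2\bar h_i}\to_p0.\tag{6}$$
In particular, $G_n\to_p0$ uniformly on bounded sets.

**Proof:** By the strong law, $n^{-1}\sum_iv_iX_{iA}X_{iA}^\top\to I_A$ and $n^{-1}\sum_{\rm far}v_i\|X_{iA}\|^2\to0$ almost surely. Since $|\xi_i|\le1$, these limits give the conditional Lindeberg condition and the limit of $Z_n$.

The left side of (5) equals $-u^\top Z_n+\sum_iD(T_i,h_i)$, where $h_i=X_{iA}^\top u/\sqrt n$. For observations that are not far, (4) gives $D(T_i,h_i)=\frac12v_ih_i^2(1+O(n^{-1/4}))$. This proves (5). The argument is unchanged for all $d$ coordinates.

In (6), the terms with $\|X_{iA}\|\le\sqrt n$ sum to at most $M^2e^{2M}n^{-1}\sum_{\rm far}v_i\|X_{iA}\|^2\to0$. By (B2), $\max_iW_i=o_p(\sqrt n)$. Hence with high probability $\bar h_i\le(1+|T_i|)/4$ for all $i$, and then each remaining term is at most $Ce^{-|T_i|/4}$. Finally,

$$nE\big[e^{-|T|/4};\,\|X_A\|>\sqrt n\big]\le\sum_{k\ge0}e^{-k/4}\,nP\Big(W>\frac{\sqrt n}{k+2}\Big)\to0.$$

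Indeed, each summand tends to zero and is bounded by $e^{-k/4}(k+2)^2\sup_rr^2P(W>r)$. The claim on $G_n$ follows from $D(t,h)\le\frac12v(t)h^2e^{|h|}$. ∎

**Lemma 2 (upper bounds on the error)** Let $\lambda_1,\lambda_1^*,\lambda_2=O(\sqrt n)$. For every nondegenerate law, $\tilde\beta$ and $\hat\beta$ exist with high probability and have error $O_p(\sqrt{\log n/n})$. Under (A1) the error is $O_p(n^{-1/2})$.

**Proof:** The penalty $\pi$ in (2) satisfies, for a constant $C$ and all $\|\Delta\|\le1$,

$$\begin{aligned}\pi(\beta_0+\Delta)-\pi(\beta_0)&\ge-C\sqrt n\|\Delta\|,\\ \pi(\beta_0+\Delta)-\pi(\beta_0)&\le C\sqrt n\|\Delta\|\quad\text{if }\Delta_{A^c}=0.\end{aligned}\tag{7}$$

Once $\tilde\beta$ is known to be consistent, the penalty in (3) also satisfies (7) with high probability. So it suffices to treat a convex penalty obeying (7).

Under (A1), use (5) on all coordinates together with $G_n\ge0$. On the sphere $\|u\|=M$ the criterion exceeds its value at $u=0$, with probability arbitrarily close to one when $M$ is large. Convexity gives the root-$n$ bound.

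For a general law, choose $r$ with $E[XX^\top;\|X\|\le r]$ positive definite. Write $l=l_1+l_2$, where $l_1$ contains the observations with $\|X_i\|\le r$. With high probability, uniformly for $\|\Delta\|\le1$,

$$l_1(\beta_0+\Delta)-l_1(\beta_0)\ge cn\|\Delta\|^2-O_p(\sqrt n)\|\Delta\|.\tag{8}$$

Condition on the covariates, and let $p_\beta(y)$ be the likelihood of the labels in $l_2$. The at most $n^2$ half-spaces $\{\beta:\sigma(X_i^\top\beta)>j/n\}$, $0<j<n$, split $\mathbb R^d$ into at most $(n^2+1)^d$ cells. On a cell, each success probability varies by at most $1/n$. Hence $\sum_y\sup_{\rm cell}p_\beta(y)\le(1+1/n)^n\le e$, and

$$E\sup_\beta e^{l_2(\beta_0)-l_2(\beta)}=\sum_y\sup_\beta p_\beta(y)\le e(n^2+1)^d.$$

With high probability, therefore, $l_2(\beta)-l_2(\beta_0)\ge-(2d+1)\log n$ for all $\beta$. Combine this with (7) and (8) on the sphere $\|\Delta\|=M\sqrt{\log n/n}$, with $M$ large, and use convexity. ∎

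### 3.1 Oracle properties

**Theorem 1 (the exact tail condition)** Assume (B1).

1. *Sufficiency.* Assume (B2) and (B3). Put $a_n=\sqrt n$ if $\alpha=2$, and $a_n=\sqrt{n/\log n}$ otherwise. If
$$\lambda_1=O(\sqrt n),\qquad\lambda_1^*,\lambda_2=o(\sqrt n),\qquad\lambda_1^*a_n^\gamma n^{-1/\alpha}\to\infty,\tag{9}$$
then AEN-LR has the oracle property.
2. *Necessity.* Let $\hat\beta$ minimize $l+\pi$, where $\pi(\beta)=\sum_jc_j|\beta_j|+\lambda_2\|\beta\|^2$ and $c_j\in[0,\infty]$, $\lambda_2\ge0$ are arbitrary measurable functions of the data. If $\hat\beta$ has the oracle property, then $\pi(\hat\beta)=o_p(\sqrt n)$ and (B2) holds.

In particular, under (A1) and (9) the oracle property is equivalent to (B2). In this case the last requirement in (9) is the usual $\lambda_1^*n^{(\gamma-1)/2}\to\infty$.

**Proof:** We begin with sufficiency. Let $\check\beta$ minimize (3) among vectors supported on $A$. By Lemma 2, $w_j=O_p(1)$ for $j\in A$. So the penalty changes by $o_p(1)$ between $\beta_0$ and $\beta_0+u/\sqrt n$, uniformly for bounded $u\in\mathbb R^A$. Lemma 1 and convexity give

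$$\check u:=\sqrt n(\check\beta_A-\beta_{0A})=I_A^{-1}Z_n+o_p(1).$$

Fix $j\notin A$, and put $h_i=X_{iA}^\top\check u/\sqrt n$ and $V_j^2=\sum_iv_iX_{ij}^2$. By (4), $|\sigma(T_i+h_i)-\sigma(T_i)|\le v_i|h_i|e^{|h_i|}$. The Cauchy–Schwarz inequality gives

$$|\partial_jl(\check\beta)|\le\Big|\sum_iX_{ij}\xi_i\Big|+V_j\Big(\sum_iv_ih_i^2e^{2|h_i|}\Big)^{1/2}=O_p(1)\,V_j.$$

Here the first sum has conditional variance $V_j^2$, and the second is $O_p(1)$ by (B1) and (6). Since $\alpha\le2$,

$$V_j\le\Big(\sum_i|\sqrt{v_i}X_{ij}|^\alpha\Big)^{1/\alpha}=O_p(n^{1/\alpha}).$$

Lemma 2 gives $1/w_j=O_p(a_n^{-\gamma})$. By (9), with high probability $|\partial_jl(\check\beta)|<\lambda_1^*w_j$ for all $j\notin A$. The KKT conditions then give $\hat\beta=\check\beta$, which proves the first part.

Now we prove necessity. With high probability $\hat\beta_{A^c}=0$, so we work in $\mathbb R^A$ and drop the subscript $A$. Put $\hat u=\sqrt n(\hat\beta-\beta_0)$ and $\Pi_n=\pi(\hat\beta)/\sqrt n$. We use the following fact twice.

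(∗) *If $U_n\le V_n+o_p(1)$, and $U_n$ and $V_n$ have the same limit law, then $V_n-U_n\to_p0$.*

Indeed, any joint subsequential limit has $U\le V$ and $E\arctan U=E\arctan V$, so $U=V$.

*Step 1: the penalty is negligible.* If $u=O_p(1)$, the $j$th coordinate of $\beta_0+u/\sqrt n$ is $\hat\beta_j(1+O_p(n^{-1/2}))$. Hence

$$|\pi(\beta_0+u/\sqrt n)-\pi(\hat\beta)|\le O_p(1)\,\Pi_n.\tag{10}$$

Comparing $\hat\beta$ with $\beta_0$ and using (5), we get

$$G_n(\hat u)\le O_p(1)(1+\Pi_n).\tag{11}$$

Next fix $s>0$ and compare $\hat\beta$ with $(1-\varepsilon)\hat\beta$, where $\varepsilon=s/\sqrt n\le1/2$. This point has local parameter $u'=\hat u-s\hat\beta$, and its penalty is smaller by at least $s\Pi_n$.

To control $G_n(u')$, let $\psi_i(\eta)=D(T_i,\eta-T_i)$, $\eta=X_i^\top\hat\beta$ and $\eta'=(1-\varepsilon)\eta$. By convexity,

$$\psi_i(\eta')-\psi_i(\eta)\le\frac{\varepsilon}{1-\varepsilon}\,\eta'\big(\sigma(T_i)-\sigma(\eta')\big).$$

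The right side is positive only if $\eta'$ lies between $0$ and $T_i$. By symmetry, suppose $0<\eta'<T_i$, and set $q'=\sigma(-\eta')$ and $q=\sigma(-T_i)$. The Kullback–Leibler divergence dominates the squared Hellinger distance, so

$$\eta'(q'-q)\le2\eta'\sqrt{q'}\,\big(\sqrt{q'}-\sqrt q\big)\le2\sqrt{\psi_i(\eta')}.$$

Thus $\psi_i(\eta')-\psi_i(\eta)\le4\varepsilon\sqrt{\psi_i(\eta')}$ in every case. There are $o_p(n)$ far observations, so Cauchy–Schwarz gives $G_n(u')-G_n(\hat u)\le o_p(1)\sqrt{G_n(u')}$. Using $\sqrt x\le1+x$ and (11), this difference is at most $o_p(1)(1+\Pi_n)$.

Minimality of $\hat\beta$ and (5) now yield

$$s\Pi_n\le s\beta_0^\top(Z_n-I\hat u)+\tfrac12s^2\beta_0^\top I\beta_0+o_p(1)(1+\Pi_n).$$

So $\Pi_n=O_p(1)$. Since $s$ is arbitrary,

$$0\le\Pi_n\le\beta_0^\top Z_n-\beta_0^\top I\hat u+o_p(1).$$

By the oracle property, $I\hat u$ and $Z_n$ have the same limit law. Fact (∗) gives $\Pi_n\to_p0$.

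*Step 2: the estimator is asymptotically linear.* The function $G_n$ is convex, nonnegative and zero at $0$. Hence $G_n((1-s)\hat u)\le G_n(\hat u)$ for $0<s<1$. By (5), (10) and Step 1,

$$Q_n(\hat u)\le Q_n((1-s)\hat u)+o_p(1).$$

Since $s$ is arbitrary, $\hat u^\top I\hat u\le\hat u^\top Z_n+o_p(1)$. With $z_n=I^{-1}Z_n$, it follows that

$$0\le(z_n-\hat u)^\top I(z_n-\hat u)\le z_n^\top Iz_n-\hat u^\top I\hat u+o_p(1).$$

Both quadratic forms on the right tend in law to $\chi^2_{d_0}$. By (∗), $\hat u=z_n+o_p(1)$.

*Step 3: one far observation prevents this.* Suppose (B2) fails. Along a subsequence, the event $F_n=\{\max_iW_i>\sqrt n\}$ then has probability bounded away from zero. On $F_n$, let $i$ be the first index attaining the maximum. This observation is far. Also $v_i\le\max_kv_k\|X_k\|^2/n$, which tends to zero almost surely by (B1). So $|T_i|\to\infty$ on $F_n$.

The unit vector $g_n=-\operatorname{sgn}(T_i)X_i/\|X_i\|$ depends only on the covariates. By the conditional limit in Lemma 1 and compactness of the sphere, $P(F_n\cap\{g_n^\top z_n>3\})$ stays bounded away from zero along the subsequence. By Step 2, so does $P(F_n\cap\{g_n^\top\hat u>2\})$.

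On this last event $-\operatorname{sgn}(T_i)X_i^\top\hat u/\sqrt n>2|T_i|$, and therefore

$$G_n(\hat u)\ge D(T_i,-2T_i)=|T_i|\tanh(|T_i|/2)\to\infty.$$

This contradicts (11) and Step 1. ∎

**Example 1 (finite information is not enough)** Let $\beta_0=(1,1)^\top$ and $P(U>r)=r^{-2}$ for $r\ge1$. Put

$$T=\log U,\qquad V=U(1+T),\qquad X=(T/2+V,\;T/2-V)^\top.$$

Then (A1) holds, because $E[e^{-T}V^2]=E[U(1+\log U)^2]<\infty$. All moments of $X$ of order below $2$ are finite. But $W\ge U$, so (B2) fails and no tuning gives the oracle property.

In the other direction, Theorem 1 covers many laws with infinite variance.

**Corollary 1 (one moment)** Suppose $E\|X\|<\infty$.

1. Let $\gamma>1$, $\lambda_1^*=\sqrt n/\log n$ and $\lambda_1,\lambda_2=o(\sqrt n)$. For each support $A$, the oracle property holds for Lebesgue-almost every $\beta_{0A}$.
2. If $X$ is spherically symmetric, then (A1) and (B2) hold for every $\beta_0\ne0$.

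**Proof:** The condition $EW^2<\infty$ implies (B1) and (B2). For $x\in\mathbb R^{d_0}$, integrating first in the direction of $x$ gives

$$\int_{\|b\|\le r}\frac{\|x\|^2}{(1+|x^\top b|)^2}\,db\le2(2r)^{d_0-1}\|x\|.$$

By Fubini's theorem, $EW^2<\infty$ for almost every $\beta_{0A}$. Theorem 1 with $\alpha=1$ proves the first claim.

The same computation in $\mathbb R^d$ shows that $E[\|X\|^2(1+|X^\top b|)^{-2}]<\infty$ for some $b\ne0$. Finiteness is preserved by rescaling $b$ and, under spherical symmetry, by rotating it. This proves the second claim. ∎

### 3.2 The rate of convergence

By Lemma 2, the rate in (A3) can always be taken as $a_n=\sqrt{n/\log n}$. We now show that no faster sequence works for all laws, even for the MLE.

**Theorem 2 (the logarithm is necessary)** Let $\beta_0$ have $d_0\ge5$ nonzero entries. There are a nondegenerate law of $X$ and a constant $c>0$ such that, for all $\lambda_1,\lambda_1^*,\lambda_2=O(\sqrt n)$ and for both $\bar\beta=\tilde\beta$ and $\bar\beta=\hat\beta$,

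$$\liminf_{n\to\infty}P\Big(\|\bar\beta-\beta_0\|\ge c\sqrt{\frac{\log n}n}\Big)>0.\tag{12}$$

For each $p\in(0,2)$ there is also a law with $E\|X\|^p<\infty$ for which (12) holds with $\limsup$ in place of $\liminf$.

The range of $p$ is optimal, since a finite second moment implies (A1).

**Proof:** We use only property (7) of the penalties. It is preserved by invertible linear changes of the first $d_0$ coordinates. After such a change we may take $\beta_0=e_1$, with the upper bound in (7) available for all $\Delta$ supported on the first five coordinates. Write $\Delta'=(\Delta_2,\Delta_3,\Delta_4)$.

*Step 1: the law.* Fix $0<\kappa\le1/2$ and integers $N_m$ with $N_{m+1}\ge2N_m$. Let $k_m=\lceil N_m^\kappa\rceil$. Take $N_1$ so large that $k_1\ge3$ and $\sum_m(2k_m+3)/N_m\le1/2$.

We build the law in layers. Let $b_0=1$, and let $b_m$ be the largest absolute entry of a point in layers $1,\dots,m$. For layer $m$, suppressing the index, put

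$$t=\log k,\qquad L=\sqrt{Nt},\qquad\rho=t\sqrt N\,b_{m-1},\qquad R=3k^2t\rho,\qquad q_\theta=(1,\theta,\theta^2).$$

The layer consists of the following $2k+3$ points, each of probability $1/N$, with zeros after the fifth coordinate:

- the *curve points* $(t,\,Rq_\theta,\,0)$, for $\theta=1,\dots,k$;
- the *levers* $2t\,(1,\,Rq_\theta,\,L)$, for $\theta=1,\dots,k$;
- the *pins* $\rho e_2,\ \rho e_3,\ \rho e_4$.

The remaining mass is uniform on $\{\pm1\}^d$, so the law is nondegenerate.

A curve point with the rare label $0$ will offer a likelihood gain of order $t$. Its lever will make this gain available only if the fifth coefficient moves. The levers carry little information about that coefficient:

$$E[v(T)X_5^2]\le1+\sum_m\frac{k_m}{N_m}\,k_m^{-2}\,4t_m^2L_m^2=1+4\sum_m\frac{t_m^3}{k_m}<\infty.\tag{13}$$

Likewise $E[v(T)X_j^2]<\infty$ for $j=1$ and for $j>5$.

*Step 2: an event of probability bounded away from zero.* Let $m$ be large, $N=N_m$ and $N\le n\le2N$. Call an observation *old* if it comes from the cube or from a layer before $m$. For $1\le\theta\le k$, let $E_\theta$ be the event that the sample consists of:

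- one observation at curve point $\theta$ of layer $m$, with label $0$;
- one at lever $\theta$ of layer $m$, with label $1$;
- two at each pin of layer $m$, one with each label;
- $n-8$ others, each either old, or a curve point or lever of a layer $\ge m$ with label $1$ and index different from $\theta$.

We call the first two observations *special*. In a layer $j\ge m$, the outcomes excluded from the last category have probability at most $7/N_j$. Their total probability is thus at most $14/N$. The events $E_\theta$ are disjoint, so

$$P\Big(\bigcup_\theta E_\theta\Big)\ge k\,(n-7)^8\,\frac1{N(k+1)}\,\frac1{(2N)^7}\Big(1-\frac{14}N\Big)^{2N}\ge p_0$$

for an absolute constant $p_0>0$.

Let $S=\sum_{\rm old}X_i\xi_i$. Let $\Sigma$ be the sum of $\phi(-T_i)$ over the observed curve points and levers of layers $\ge m$. Then $E\Sigma\le n\sum_{j\ge m}2/N_j\le8$. By (13) and the Markov and Chebyshev inequalities, there is $K\ge1$, independent of $m$ and $n$, such that with probability at least $1-p_0/2$,

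$$\max_{j\in\{2,3,4\}}|S_j|\le K\sqrt N\,b_{m-1},\qquad\max_{j\notin\{2,3,4\}}|S_j|\le K\sqrt N,\qquad e^2\sum_iv_iX_{i5}^2\le KN,\qquad\Sigma\le K.\tag{14}$$

From now on assume (14) and some $E_\theta$. This has probability at least $p_0/2$. Take $m$ so large that $t\ge K$; the first bound in (14) is then at most $\rho$. Put $F(\Delta)=l(\beta_0+\Delta)-l(\beta_0)$.

*Step 3: a point with a large gain.* Let $\varepsilon=1/(4K)$. Define $\delta\in\mathbb R^d$ by

$$\delta'=\frac{\varepsilon t}R(\theta^2-1,\,-2\theta,\,1),\qquad\delta_5=\frac{\varepsilon t}L=\varepsilon\sqrt{t/N},$$

with all other entries zero. Then $\|\delta'\|_1\le1/\rho$, and for every integer $\vartheta$,

$$Rq_\vartheta^\top\delta'=\varepsilon t\big((\vartheta-\theta)^2-1\big).$$

Moving from $\beta_0$ to $\beta_0+\delta$ affects the observations that are not old as follows.

- The loss of the special curve point changes by $\phi(t-\varepsilon t)-\phi(t)\le-\varepsilon t/2$.
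- The linear predictor of the special lever is unchanged.
- The losses at the pins rise by at most $6$ in total.
- All the others have label $1$ and a linear predictor that does not decrease, so their losses do not rise.

For an old observation, $h_i=X_i^\top\delta$ differs from $X_{i5}\delta_5$ by at most $b_{m-1}/\rho\le N^{-1/2}$. If it is a lever, then $T_i>0$ and $h_i\ge-1$. Otherwise $|h_i|\le2$. In both cases $v\le e^2v_i$ between $T_i$ and $T_i+h_i$, so

$$D(T_i,h_i)\le e^2\big(v_iX_{i5}^2\delta_5^2+1/N\big).$$

By (14), the old observations contribute $-S^\top\delta+\sum_{\rm old}D(T_i,h_i)\le K\varepsilon^2t+O(\sqrt t)$. Altogether,

$$F(\delta)\le-\varepsilon t/4+O(\sqrt t).\tag{15}$$

*Step 4: no such gain near $\beta_0$.* Let $\|\Delta\|\le\frac\varepsilon8\sqrt{t/N}$, and put $z=-Rq_\theta^\top\Delta'$. We have $|L\Delta_5|\le\varepsilon t/8$, and $t|\Delta_1|\le1$ for large $m$.

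The loss of the special curve point falls by at most $1+z_+$. The new loss of the special lever is

$$\phi\big(-2t(1+\Delta_1-z+L\Delta_5)\big)\ge2t\,(z-2-\varepsilon t/8)_+\ge z_+-2-\varepsilon t/8.$$

The curve points and levers of layers $\ge m$ with label $1$, including the special lever, have total loss at most $\Sigma\le K$ at $\beta_0$.

The losses at the pins of layer $m$ rise by at least $\rho\|\Delta'\|_1-6\log2$. By convexity and (14), the old losses change by at least

$$-S^\top\Delta\ge-\rho\|\Delta'\|_1-O(\sqrt t).$$

When we add these bounds, the terms in $z_+$ and $\|\Delta'\|_1$ cancel. We obtain

$$F(\Delta)\ge-\varepsilon t/8-O(\sqrt t).\tag{16}$$

By (7), adding the penalty changes (15) and (16) only in their $O(\sqrt t)$ terms. So for large $m$, the penalized criterion is smaller at $\delta$ than anywhere in the ball $\|\Delta\|\le\frac\varepsilon8\sqrt{t/N}$. The minimizer therefore lies outside this ball with probability at least $p_0/2-o(1)$. The radius has order $\sqrt{\log n/n}$, since $t\ge\kappa\log N$.

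*Step 5: choice of the layers.* With $N_m=2^{m-1}N_1$, every large $n$ lies in some interval $[N_m,2N_m]$. This proves (12).

For the moment statement, take $11\kappa<1-p/2$. Choose the $N_m$ successively so large that $6t_m^3b_{m-1}\le k_m$. Then $b_m\le2t_mk_m^2R_m\le k_m^5\sqrt{N_m}$, and

$$E\|X\|_\infty^p\le1+5\sum_mk_m^{11}N_m^{p/2-1}<\infty.$$

The lower bound holds along $n=N_m$. ∎

By (8), the MLE computed only from the observations with $\|X_i\|\le r$ is root-$n$ consistent, once $r$ is large enough. For the laws of Theorem 2, discarding correctly modelled data therefore improves the rate of the MLE.

### 3.3 The irrelevant covariates

**Theorem 3 (the critical moment)** Let $\alpha_0=2/(1+\gamma)$ and $\lambda_1,\lambda_2=o(\sqrt n)$.

1. If (B1), (B2) and (B3) hold with $\alpha>\alpha_0$, then $\lambda_1^*=\sqrt n/\log n$ gives the oracle property.
2. There is a model with $d=3$, a bounded relevant covariate and $E\|X\|^\alpha<\infty$ for all $\alpha<\alpha_0$, in which no choice of $\lambda_1^*$, even data-driven, gives the oracle property.

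**Proof:** The first part follows from Theorem 1, since (9) holds.

For the second, let $\beta_0=(1,0,0)^\top$. With probability $1/2$, let $X$ be uniform on $\{\pm1\}^3$. Otherwise let $X=(0,H,H)^\top$, where $P(H>r)=r^{-\alpha_0}$ for $r\ge1$. Suppose the oracle property holds. Lemma 2 gives $w_1\to_p1$, so the second part of Theorem 1 gives $\lambda_1^*=o_p(\sqrt n)$.

Let $l_0$ be the loss of the cube observations, and $S=-\nabla l_0(\beta_0)$. Then $S/\sqrt n$ has a nondegenerate normal limit. For $\|\Delta\|=O_p(\sqrt{\log n/n})$, a Taylor expansion gives

$$\nabla l_0(\beta_0+\Delta)=-S+\tfrac n2v(1)\Delta+o_p(\sqrt n).\tag{17}$$

The direction $g=(0,1,-1)^\top$ is orthogonal to all the other observations. So the KKT conditions for (2) give $g^\top\nabla l_0(\tilde\beta)=o_p(\sqrt n)$. By Lemma 2 and (17), $\sqrt n(\tilde\beta_2-\tilde\beta_3)$ has a nondegenerate normal limit. Hence $\min(w_2,w_3)=O_p(n^{\gamma/2})$.

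When $\hat\beta_2=\hat\beta_3=0$, the KKT conditions for (3), together with (17), require

$$\Big|\sum_iH_i\big(Y_i-\tfrac12\big)\Big|\le\lambda_1^*\min(w_2,w_3)+O_p(\sqrt n)=o_p(n^{1/\alpha_0}),$$

where the sum runs over the observations outside the cube. But $P(\max_iH_i>n^{1/\alpha_0})\to1-e^{-1/2}$. Given the covariates, the labels in the sum are independent fair coins, so its absolute value is at least $\frac12\max_iH_i$ with probability at least $1/2$. This is a contradiction. ∎

## 4. Conclusion

In fixed dimension, the assumptions (A1)–(A3) have the following limits. Under finite information and standard tuning, the third-moment condition (A2) can be replaced by (B2), and by nothing weaker. The best rate in (A3) that holds for all nondegenerate laws is $\sqrt{n/\log n}$, once there are five relevant covariates. For unstandardized irrelevant covariates, the moment order $2$ in (A1) can be lowered to any number above $2/(1+\gamma)$, and to no number below it.

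The lower bounds concern the likelihood estimators studied here; they are not minimax bounds over all procedures. We have not determined the worst-case rate for $d_0\le4$, or whether (B3) with $\alpha=2/(1+\gamma)$ is sufficient.

## References

[1] Q. Hua, S. P. Zhao and S. Lian, Study on the properties of penalized logistic regression with adaptive elastic net, International Journal of Science and Research.

[2] R. Tibshirani, Regression shrinkage and selection via the lasso, Journal of the Royal Statistical Society, Series B, 58(1):267–288, (1996).

[3] H. Zou and T. Hastie, Regularization and variable selection via the elastic net, Journal of the Royal Statistical Society, Series B, 67(2):301–320, (2005).

[4] J. Fan and R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, Journal of the American Statistical Association, 96:1348–1360, (2001).

[5] H. Zou, The adaptive lasso and its oracle properties, Journal of the American Statistical Association, 101:1418–1429, (2006).

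[6] H. Zou and H. H. Zhang, On the adaptive elastic-net with a diverging number of parameters, The Annals of Statistics, 37(4):1733–1751, (2009).

[7] S. Ghosh, On the grouped selection and model complexity of the adaptive elastic net, Statistics and Computing, 21:451–462, (2011).

[8] L. Fahrmeir and H. Kaufmann, Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models, The Annals of Statistics, 13(1):342–368, (1985).

[9] N. L. Hjort and D. Pollard, Asymptotics for minimisers of convex processes, technical report, (1993); arXiv:1107.3806.

[10] F. Bunea, Honest variable selection in linear and logistic regression models via $\ell_1$ and $\ell_1+\ell_2$ penalization, Electronic Journal of Statistics, 2:1153–1194, (2008).

[11] A. Basu, A. Ghosh, M. Jaenada and L. Pardo, Robust adaptive Lasso in high-dimensional logistic regression, arXiv:2109.03028, (2021).

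[12] D. Ostrovskii and F. Bach, Finite-sample analysis of M-estimators using self-concordance, Electronic Journal of Statistics, 15(1):326–391, (2021).

[13] H. Chardon, M. Lerasle and J. Mourtada, Finite-sample performance of the maximum likelihood estimator in logistic regression, arXiv:2411.02137, (2024).

[14] Yu. M. Shtarkov, Universal sequential coding of single messages, Problems of Information Transmission, 23(3):175–186, (1987).

[15] N. Cesa-Bianchi and G. Lugosi, Worst-case bounds for the logarithmic loss of predictors, Machine Learning, 43:247–264, (2001).

[16] H. Chardon, R. Pathak and N. Zhivotovskiy, Beyond modern asymptotics for log-likelihood ratios in logistic regression, preprint, (2026).
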